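\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{question}{Question}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal Drift Bounds for the Stationary Generalization Error of Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Information-theoretic bounds for federated learning (FL) under concept drift add a KL divergence to a mutual information. Steady drift of $\eps$ nats per time slot then costs order $\sqrt{\eps}$, whatever the algorithm does. We improve this cost in the Markov model of Peng, Zhang, and Tang. For reversible drift, the drift part of the Stationary Generalization Error is $O((KN)^{1/4}\eps^{3/4})$ for every algorithm, where $K$ clients collect $N$ samples per slot and $KN\eps\le1$. For every irreducible aperiodic chain, it is also $O(\sqrt{\cI})$, where $\cI$ is the information about the concepts acquired in one slot. For sub-Gaussian losses and reversible chains with nonnegative spectrum, we determine its worst-case order for all parameter values: it is $\sqrt{\eps\min\{1,\cI,\sqrt{KN\eps}\}}$, independently of the dimension, the number of concepts, and the mixing time. Periodic drift shows that this rate needs reversibility. We also show that an extra factor $1/K$ in the earlier bound is invalid.
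\end{abstract}

\begin{IEEEkeywords}
Federated learning, concept drift, generalization error, reversible Markov chains.
\end{IEEEkeywords}

\section{Introduction}
In FL, a server and many clients fit one model to data that stay with the clients. In a deployed system the distribution of these data moves over time. The model is retrained repeatedly, and each version is used partly on a distribution that it has not seen.

Peng \textit{et al.}~\cite{peng} describe this concept drift by a Markov chain. They measure its effect by the \emph{Stationary Generalization Error} $\Gb$, the steady-state gap between deployment risk and training risk. For sub-Gaussian losses, their main theorem bounds $\Gb$ by an average of terms $\sqrt{I+\KL}$. Here $I$ is the mutual information between the model and one sample, and $\KL$ compares two concepts. This form comes from transfer learning~\cite{wu}, and its sharper versions~\cite{masiha} keep a drift cost of the same order.

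These analyses fix the training and test concepts, bound the gap, and only then average over the chain. Every change of concept is thus counted as harmful. In steady state, however, harmful and helpful changes cancel for any fixed model. Drift contributes to $\Gb$ only when the model is correlated with the direction of the change, and such a correlation must be learned from data. This leads to three questions.

\begin{question}[Order of the Drift Cost]
Is the square root of the KL divergence the true cost of slow drift?
\end{question}
For reversible chains it is not: the exponent improves from $1/2$ to $3/4$. The difficulty is that the algorithm may remember all past data and the chain may mix arbitrarily slowly. We split the next change of distribution into martingale increments on dyadic time scales and show that the data say little about each of them.

\begin{question}[Role of the Algorithm]
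Which property of the algorithm controls the drift cost?
\end{question}
A warm-started model can store much information about the concept. We show that it suffices to control the information \emph{added} in one slot. This quantity multiplies the KL divergence in our bound.

\begin{question}[Error--Information Tradeoff]
How large can the drift cost be for a given sample size, drift rate, and information budget?
\end{question}
We answer this up to universal constants for reversible chains with nonnegative spectrum.

Our contributions are the following.
\begin{itemize}
\item \textit{Performance Bound Analysis}: We correct the prefactor of~\cite[Theorem~1]{peng} (Proposition~\ref{prop:false}) and improve the corrected bound in two ways (Theorem~\ref{thm:main}). One is the exponent $3/4$, valid for every algorithm. The other is a product of information and drift.
\item \textit{Drift Patterns}: For the Gaussian case studies of~\cite{peng}, the drift cost is at most quadratic in the spacing of the concepts whenever the chain is aperiodic. The earlier bounds are linear in the spacing.
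\item \textit{Algorithm Design}: Clipping with server noise, or a limit on communication, reduces our drift bound by an explicit factor.
\item \textit{Tradeoff}: We prove a matching lower bound (Theorem~\ref{thm:lower}). On the same systems, bounds that treat the concepts as fixed are too large by an unbounded factor.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:bound} contains the upper bounds and their applications. Section~\ref{sec:tradeoff} shows that they are optimal, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Related Work}\label{sec:related}
\subsection{Distribution Drift in Centralized Machine Learning}
Xu and Raginsky~\cite{xu}, following Russo and Zou, bounded the generalization error by mutual information. Bu \textit{et al.}~\cite{bu} gave the individual-sample version, which we use unchanged for the sampling error. Wu \textit{et al.}~\cite{wu} added a KL term for distribution mismatch, with variants for other divergences. Masiha \textit{et al.}~\cite{masiha} identified the best bound for a fixed pair of distributions as a rate--distortion function. For drifting sequences, Mohri and Mu\~noz Medina~\cite{mohri} used discrepancies. Zaichyk~\cite{zaichyk} proved that the average Fisher--Rao step, which is locally of order $\sqrt{\KL}$, is the sharp drift cost for a prequential gap over general paths. Gong \textit{et al.}~\cite{gong} obtained an additive $\sqrt{\KL}$ term for representation drift under replay. However, these bounds do not use cancellation along a stationary chain. Min and Russo~\cite{min} bounded bandit regret by an entropy rate, which is close in spirit to our per-slot information but concerns a different quantity.

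\subsection{Generalization and Concept Drift in FL}
Barnes \textit{et al.}~\cite{barnes} gained a factor $1/K$ for Bregman losses when independently trained local models are averaged and there is no drift. Sefidgaran \textit{et al.}~\cite{sefidgaran} treated multiple rounds. Kavian \textit{et al.}~\cite{kavian} allowed Markovian samples, with bounds in terms of per-round information and mixing times. Their training and test trajectories have the same law. The closest work is~\cite{peng}, whose model and metric we adopt.

\subsection{Tools from Other Fields}
The steady-state balance between information gained and information made obsolete (Lemma~\ref{lem:balance}) is an idea from stochastic thermodynamics~\cite{still,barato}. So is the use of Cauchy--Schwarz to bound a current by dissipation and activity~\cite{shiraishi}. We also use an entropy inequality of Miclo~\cite{miclo}, a pointwise inequality of Kemperman~\cite{kemperman}, and Ball's observation that Hilbert space has Markov type~2~\cite{ball}. Their short proofs are included where they are needed.

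\section{System Model}\label{sec:model}
We first state the model of~\cite{peng} with its dependence structure made explicit. We then split the metric into a sampling part and a drift part. Logarithms are natural.

\subsection{FL System under Concept Drift}
\subsubsection{Time-Varying Data Distribution}
There are $D\ge2$ concepts $\pi_1,\dots,\pi_D$. The concept in slot $t\in\mathbb Z$ is $\pi_{X_t}$, where $(X_t)$ is an irreducible Markov chain with transition matrix $P$ and stationary law $\mu$. The reversed chain has matrix $P^*_{ij}=\mu_jP_{ji}/\mu_i$, and the drift is \emph{reversible} if $P^*=P$. Examples are independent draws, birth--death chains, and random walks on undirected graphs. The \emph{drift rate} is
\begin{equation}
\eps\triangleq\E\,\KL(\pi_{X_0}\|\pi_{X_1}).
\end{equation}

\subsubsection{FL Process in One Time Slot}
The system has a state $M_t$, and the global model $\w_t$ is a function of $M_t$. Let $\cF_t$ be generated by all concepts, samples, and states up to slot $t$. Given $\cF_{t-1}$, slot $t$ has three steps.
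\begin{enumerate}
\item $X_t$ is drawn from row $X_{t-1}$ of $P$.
\item Each of $K$ clients draws $N$ independent samples from $\pi_{X_t}$. We write $Y_t$ for these $KN$ samples.
\item An arbitrary randomized algorithm computes $M_t$ from $(M_{t-1},Y_{t-1},Y_t)$.
\end{enumerate}
Step 3 may use any number of communication rounds. Warm-started retraining as in~\cite{peng} is the case $M_t=\w_t$. Steady state means that $(X_t,Y_t,M_t)$ is a stationary process.

\subsection{Performance Metric}
Take slot $0$ as the current slot. The training set $\mathbf S$ has, for each client, $N_{cur}$ samples from $Y_0$ and $N_{pre}=N-N_{cur}$ samples from $Y_{-1}$, at fixed positions. The latter may be fresh or replayed. Fix $\alpha\in(0,1]$ and put $\beta=1-\alpha$. A current sample $Z$ has weight $\omega_Z=\alpha/(KN_{cur})$, and a previous one has weight $\omega_Z=\beta/(KN_{pre})$. Let $L_i(\w)=\E_{Z\sim\pi_i}\ell(\w,Z)$. The model serves the current concept for a fraction $\tau_1$ of its life and the next concept for a fraction $\tau_2=1-\tau_1$. We assume that the risks $L_i(\w_0)$ and the training losses are integrable.

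\begin{definition}[Stationary Generalization Error~\cite{peng}]
\begin{equation}
\Gb\triangleq\E\Big[\tau_1L_{X_0}(\w_0)+\tau_2L_{X_1}(\w_0)-\sum_{Z\in\mathbf S}\omega_Z\,\ell(\w_0,Z)\Big].
\end{equation}
\end{definition}

Let $x(Z)\in\{X_{-1},X_0\}$ be the concept that generated $Z$. Then $\Gb=G_s+G_d$, where
\begin{align}
G_s&=\E\sum_{Z\in\mathbf S}\omega_Z\big[L_{x(Z)}(\w_0)-\ell(\w_0,Z)\big],\\
G_d&=\tau_2A_+-\beta A_-,\qquad A_\pm=\E\big[L_{X_{\pm1}}(\w_0)-L_{X_0}(\w_0)\big].\label{eq:Gd}
\end{align}
We call $G_d$ the \emph{drift cost}.

\section{Bounding Stationary Generalization Error via Drift Rate and Information Flow}\label{sec:bound}
We first state the main theorem. We then apply it to three drift patterns and to algorithm design.

\subsection{Upper Bound on the Stationary Generalization Error}
We use the tail condition of~\cite{peng} in its two-sided form.

\begin{assumption}\label{as:cgf}
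There is a convex function $\psi$ on $[0,b)$ with $\psi(0)=\psi'(0)=0$ such that, for all $i$, $\w$, and $|\lambda|<b$,
\[
\log\E_{Z\sim\pi_i}e^{\lambda(\ell(\w,Z)-L_i(\w))}\le\psi(|\lambda|).
\]
\end{assumption}

Write $\psi^{*-1}(y)=\inf_{0<\lambda<b}(y+\psi(\lambda))/\lambda$. Fix any $r>1/b$ with $\psi(1/r)\le1/2$. The loss is \emph{$r$-sub-Gaussian} if $b=\infty$ and $\psi(\lambda)=r^2\lambda^2/2$, in which case $\psi^{*-1}(y)=\sqrt{2r^2y}$. The Donsker--Varadhan inequality $\E_UF\le\KL(U\|V)+\log\E_Ve^F$ gives
\begin{equation}\label{eq:delta}
\delta_{ij}\triangleq\sup_{\w}|L_i(\w)-L_j(\w)|\le\psi^{*-1}\big(\KL(\pi_i\|\pi_j)\big).
\end{equation}
Let $I_Z$ be the mutual information between $\w_0$ and $Z$ given the realized values of $(X_{-1},X_0)$. Define
\begin{align}
B_s&=\E\sum_{Z\in\mathbf S}\omega_Z\,\psi^{*-1}(I_Z),\\
B_{add}&=\E\sum_{Z\in\mathbf S}\omega_Z\Big[\tau_1\psi^{*-1}\big(I_Z+\KL(\pi_{x(Z)}\|\pi_{X_0})\big)+\tau_2\psi^{*-1}\big(I_Z+\KL(\pi_{x(Z)}\|\pi_{X_1})\big)\Big].
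\end{align}
In this notation, \cite[Theorem~1]{peng} asserts that $\Gb\le B_{add}/K$. The factor $1/K$ is taken from~\cite{barnes}, where there is no drift, and it does not carry over.

\begin{proposition}[The Prefactor]\label{prop:false}
The inequality $\Gb\le B_{add}/K$ can fail for every $K\ge13$, even with squared loss and one round of model averaging.
\end{proposition}

See Appendix~\ref{app:false} for the example. The rest of the argument in~\cite{peng}, which follows~\cite{wu}, proves $\Gb\le B_{add}$. This is the bound that we improve. We need one quantity for the algorithm and three for the drift.

\begin{definition}[Information Flow]
$\cI\triangleq I(M_0;X_{-1},X_0\mid M_{-1})$.
\end{definition}

\begin{definition}[Drift Constants]
Let $s_{ij}=(\mu_iP_{ij}+\mu_jP_{ji})/2$ and $a_{ij}=(\mu_iP_{ij}-\mu_jP_{ji})/2$. The \emph{step size} $\sigma$ and the \emph{circulation} $\Gamma$ are given by
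\[
\sigma^2=\sum_{s_{ij}>0}s_{ij}\delta_{ij}^2=\E\,\delta_{X_0X_1}^2,\qquad
\Gamma=\min_{1\le o\le D}\sum_{a_{ij}\ne0}\frac{a_{ij}^2}{s_{ij}}\,\delta_{oj}^2 .
\]
For $u\in\mathbb R^D$ let $\cE(u)=\langle u,u-Pu\rangle_\mu=\frac12\sum_{i,j}s_{ij}(u_i-u_j)^2$. The constant $\kappa$ is the infimum of all $\kappa'$ for which some integer $m\ge1$ satisfies
\begin{equation}\label{eq:kappa}
m\,\cE(u)\le\kappa'\big(\|u\|_\mu^2-\|(P^*)^mu\|_\mu^2\big)\quad\text{for all }u.
\end{equation}
\end{definition}

Reversible drift has $\Gamma=0$. The next lemma, proved in Appendix~\ref{app:kappa}, shows that slow mixing does not by itself make $\kappa$ large.

\begin{lemma}\label{lem:kappa}
Let $P$ be aperiodic. Then $\kappa<\infty$. If $P_{ii}\ge p>0$ for all $i$, then $\kappa\le1/(2p)$. If $PP^*=P^*P$, then
\[
\kappa=\max_{\lambda\ne1}\frac{1-\operatorname{Re}\lambda}{1-|\lambda|^2},
\]
where $\lambda$ runs over the eigenvalues of $P$. In particular, a reversible chain has $\kappa=1/(1+\lambda_{\min})\ge1/2$, and $\kappa\le1$ exactly when its spectrum is nonnegative.
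\end{lemma}

\begin{theorem}[Upper Bound on $\Gb$]\label{thm:main}
Under Assumption~\ref{as:cgf}, every algorithm satisfies $|\Gb|\le B_s+|G_d|$, and the drift cost obeys the following bounds.
\begin{enumerate}
\item[(a)] For every chain,
\[
|G_d|\le B_0\triangleq(\tau_1\beta+\tau_2\alpha)\,\E\,\delta_{X_0X_1}+\tau_2\beta\,\E\,\delta_{X_{-1}X_1}.
\]
\item[(b)] For every aperiodic chain,
\begin{equation}\label{eq:flow}
|G_d|\le\sqrt{2\cI}\,\Big(\beta\sigma+|\tau_2-\beta|\,\sigma\sqrt\kappa+2(\tau_2+\beta)\sqrt{\kappa\Gamma}\Big).
\end{equation}
\item[(c)] For every reversible aperiodic chain with $KN\eps\le1$,
\begin{equation}\label{eq:34}
|G_d|\le C(\tau_2+\beta)\,r\sqrt\kappa\,(KN)^{1/4}\eps^{3/4},
\end{equation}
where $C$ is universal. One may take $C=500$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof. The term $B_s$ and part (a) are standard. Since $B_s\le B_{add}$ and $B_0\le B_{add}$, they ensure that the theorem never loses more than a factor $2$ against $B_{add}$. Parts (b) and (c) are the new results, and Section~\ref{sec:tradeoff} shows that each can gain an unbounded factor. We have not optimized $C$.

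\begin{corollary}[Reversible Drift]\label{cor:rev}
For a reversible aperiodic chain and an $r$-sub-Gaussian loss,
\begin{equation}\label{eq:rev}
|\Gb|\le B_s+C(\tau_2+\beta)\,r\sqrt{\kappa\,\eps\,\min\{1,\ \cI,\ \sqrt{KN\eps}\}}.
\end{equation}
\end{corollary}
\begin{proof}
We have $\sigma^2\le2r^2\eps$, $\Gamma=0$, and $\kappa\ge1/2$. The triangle inequality for $\delta$ gives $B_0\le(\tau_2+\beta)\sigma$. Apply (a), (b), or (c) according to which entry attains the minimum.
\end{proof}

\subsection{Case Studies: Three Concept Drift Patterns}
As in~\cite{peng}, let $\pi_i=\mathcal N(i\Delta,\Sigma)$, let the loss be $r$-sub-Gaussian, and put $q=\Delta^T\Sigma^{-1}\Delta$. Let $0<p<1$, and take transitions modulo $D$.

\subsubsection{Periodic, Gradual and Random Patterns}
The periodic pattern stays at $i$ with probability $p$ and otherwise moves to $i+1$. Despite its name, it is an aperiodic chain. The gradual pattern moves to $i+1$ with probability $p$ and otherwise to $i-1$. It is aperiodic only for odd $D$, so we do not treat even $D$. The random pattern draws each concept uniformly.

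\begin{corollary}[Three Patterns]\label{cor:patterns}
Every algorithm satisfies
\begin{equation}\label{eq:patterns}
|\Gb|\le B_s+rq\sqrt{\frac{KN(D^2-1)}{12}}\Big(\beta\sigma_0+|\tau_2-\beta|\sigma_0\sqrt\kappa+2(\tau_2+\beta)\sqrt{\kappa\Gamma_0}\Big),
\end{equation}
with the following constants.
\begin{center}
\begin{tabular}{lccc}
\toprule
Pattern & $\kappa$ & $\sigma_0^2$ & $\Gamma_0$\\
\midrule
Periodic, $D\ge3$ & $1/(2p)$ & $(1-p)(D-1)$ & $(1-p)(D^2+2)/12$\\
Gradual, $D$ odd & $[4p(1-p)(1-\cos(\pi/D))]^{-1}$ & $D-1$ & $(2p-1)^2(D^2+2)/12$\\
Random & $1$ & $(D^2-1)/6$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

The computation is in Appendix~\ref{app:patterns}. The drift terms of~\cite[Corollary~1]{peng} are proportional to $\sqrt q$, while the one in~\eqref{eq:patterns} is proportional to $q$. It is therefore of smaller order as the concepts approach each other.

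\subsubsection{Comparison between Patterns}
The constant in~\eqref{eq:rev} does not depend on $D$. No such bound holds for the periodic pattern.

\begin{proposition}[Reversibility Is Needed]\label{prop:cycle}
Fix $K$, $N_{cur}\ge1$, $N_{pre}$, $\tau_2$, $r$, and $\eps>0$, and let $\alpha=1$. For the periodic pattern with $p=1/2$, which has $\kappa=1$, there are systems with drift rate $\eps$ and an $r$-sub-Gaussian loss such that, as $D\to\infty$,
\[
\cI\to0,\qquad B_s\to0,\qquad\Gb\to\tau_2r\sqrt\eps .
\]
\end{proposition}

Appendix~\ref{app:cycle} gives the construction. Drift with a preferred direction can be followed by a clock that is corrected only rarely. Hence the circulation term cannot be removed from~\eqref{eq:flow}, and the exponent $1/2$ is sharp without reversibility.

\subsection{Algorithm Design}
Part (b) suggests limiting what each slot adds to the model. Consider warm-started model averaging with $M_t=\w_t$ and $R$ rounds per slot. In each round, client $k$ computes any local update and clips it to a vector $\mathbf u_k$ of norm at most $c$. The server sets
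\begin{equation}\label{eq:alg}
\w\leftarrow\operatorname{Proj}\Big(\w+\frac1K\sum_{k=1}^K\mathbf u_k+\mathbf n\Big),
\end{equation}
where $\mathbf n$ has independent $\mathcal N(0,\varsigma^2)$ entries and $\operatorname{Proj}$ is the projection onto a compact convex set.

\begin{corollary}\label{cor:alg}
In steady state, \eqref{eq:alg} has $\cI\le Rc^2/(2\varsigma^2)$. For reversible aperiodic drift and an $r$-sub-Gaussian loss, it follows that
\[
|\Gb|\le B_s+\frac{c\sqrt R}{\varsigma}\big(\beta+|\tau_2-\beta|\sqrt\kappa\big)\,r\sqrt{2\eps}.
\]
\end{corollary}
\begin{proof}
We argue as in~\cite{pensia}. By data processing, $\cI\le I(\w_0;Y_{-1},Y_0\mid\w_{-1})$. Given the earlier iterates, one round reveals at most $c^2/(2\varsigma^2)$ nats, because this bounds the KL divergence between the shifted and the unshifted noise. Sum over the rounds by the chain rule.
\end{proof}

Similarly, if $M_t$ is the server's state and the clients upload a fixed total of $n_b$ bits per slot, then $\cI\le n_b\log2$. In the analysis of noisy gradient descent in~\cite{wu}, noise reduces only the information term. Here it reduces the drift term as well.

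\section{Tradeoffs between Generalization Error and Information}\label{sec:tradeoff}
We now show that all three entries of the minimum in~\eqref{eq:rev} are sharp.

\subsection{Worst-Case Drift Cost Problem}
Fix $K$, $N_{cur}$, $N_{pre}$, $\alpha$, $\tau_2$, and $r$. Let $G^*(\eps,J)$ be the supremum of $\Gb-B_s$ over all systems that have a reversible chain with nonnegative spectrum, an $r$-sub-Gaussian loss, drift rate at most $\eps$, and information flow at most $J$.

\subsection{Error--Information Tradeoff}
\begin{theorem}[Error--Information Tradeoff]\label{thm:lower}
For all $\eps,J>0$, put $\gamma=\min\{1,J,\sqrt{KN\eps}\}$. Then
\begin{equation}\label{eq:minimax}
\tfrac1{111}(\tau_2+\beta)\,r\sqrt{\eps\gamma}\ \le\ G^*(\eps,J)\ \le\ C(\tau_2+\beta)\,r\sqrt{\eps\gamma}.
\end{equation}
The lower bound holds for a birth--death chain on equally spaced Gaussian concepts, in a system with $B_s=0$ and
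\begin{equation}\label{eq:sep}
B_{add}\ge B_0\ge\tfrac12(\tau_2+\beta)\,r\sqrt\eps .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. On these systems Theorem~\ref{thm:main} is tight up to a constant, while $B_{add}$ is too large by a factor of order at least $\gamma^{-1/2}$.

Changing the divergence cannot close this gap. Consider any bound that is proved for fixed concepts and sees the algorithm only through its information about the training set given those concepts. The rate--distortion bound of~\cite{masiha} is of this kind. At zero information, such a bound must cover the worst constant model for each triple of concepts. On our systems with $\alpha=1$, it is therefore at least $\tau_2\E\,\delta_{X_0X_1}=\tau_2r\sqrt\eps$.

Theorem~\ref{thm:lower} also marks the limit of the improvement. When both $J$ and $KN\eps$ are at least of order one, the order $\sqrt\eps$ cannot be lowered.

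\section{Conclusion}\label{sec:conclusion}
We bounded the Stationary Generalization Error by using cancellation along the chain of concepts. For slow reversible drift, the exponent of the drift rate rises from $1/2$ to $3/4$ for every algorithm. For every aperiodic chain, the drift cost vanishes with the information acquired per slot. The combined rate is optimal for reversible chains with nonnegative spectrum. We have not determined the best dependence on $\kappa$ and $\Gamma$. Like the results of~\cite{peng}, ours concern the gap between deployment and training risk, and limiting information may raise the training risk itself. Balancing the two is a natural next problem.

\appendices

\section{Proof of Proposition~\ref{prop:false}}\label{app:false}
Take the random pattern with two concepts on $\{-1,1\}$, of means $1/2$ and $-1/2$. Let $\alpha=1$, $\tau_2=1/2$, and $\ell(\w,z)=(\w-z)^2=\w^2-2\w z+1$ for $\w\in[-1,1]$. Each client returns the mean of its current samples, and the server averages these means.

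Let $m_t$ be the mean of $\pi_{X_t}$. Then $G_s=2\E[\w_0(\w_0-m_0)]\ge0$ and $A_+=2\E[\w_0(m_0-m_1)]=1/2$. Hence $\Gb\ge1/4$ for every $K$. By Hoeffding's lemma the loss is $2$-sub-Gaussian. Also $I_Z\le\log2$, and the KL divergence between the concepts is $\frac12\log3$. Therefore
\[
B_{add}\le\sqrt{8\big(\log2+\tfrac12\log3\big)}<3.2,
\]
and $B_{add}/K<1/4$ for $K\ge13$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:kappa}}\label{app:kappa}
Both sides of~\eqref{eq:kappa} are unchanged when a constant is added to $u$. By aperiodicity, some power $(P^*)^m$ has norm less than one on functions of mean zero. Hence $\kappa<\infty$.

If $P_{ii}\ge p$ for all $i$, write $P=p\,\mathrm{Id}+(1-p)Q$, where $Q$ is stochastic and preserves $\mu$. Since $\|Q^*u\|_\mu\le\|u\|_\mu$,
\[
\|P^*u\|_\mu^2\le\big(p^2+(1-p)^2\big)\|u\|_\mu^2+2p(1-p)\langle u,Qu\rangle_\mu=\|u\|_\mu^2-2p\,\cE(u).
\]
Thus $\kappa\le1/(2p)$.

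If $PP^*=P^*P$, an orthonormal eigenbasis shows that the best constant for a given $m$ is $\max_{\lambda\ne1}m(1-\operatorname{Re}\lambda)/(1-|\lambda|^{2m})$. This is smallest at $m=1$, because $1-|\lambda|^{2m}\le m(1-|\lambda|^2)$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{The Sampling Term and Part (a)}
Condition on $(X_{-1},X_0)$ and fix $Z\in\mathbf S$. As in~\cite{bu}, apply the Donsker--Varadhan inequality to the joint law of $(\w_0,Z)$, the product of its marginals, and the function $\pm\lambda(L_{x(Z)}(\w_0)-\ell(\w_0,Z))$. Optimizing over $\lambda$ bounds the absolute conditional mean of $L_{x(Z)}(\w_0)-\ell(\w_0,Z)$ by $\psi^{*-1}(I_Z)$. Averaging gives $|G_s|\le B_s$.

Put $f_i=L_i(\w_0)$. Part (a) follows from the identity
\[
G_d=\tau_1\beta\,\E[f_{X_0}-f_{X_{-1}}]+\tau_2\alpha\,\E[f_{X_1}-f_{X_0}]+\tau_2\beta\,\E[f_{X_1}-f_{X_{-1}}].
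\]

\subsection{Part (b)}
We first show that the flow limits how fast the state becomes outdated. All mutual informations in this subsection are finite, because the chain is finite.

\begin{lemma}\label{lem:balance}
We have $I(X_{-1};M_0\mid X_0)\le\cI$. For every $m\ge1$, we have $I(X_0;M_0)-I(X_m;M_0)\le m\cI$.
\end{lemma}
\begin{proof}
The chain rule, the Markov property, and stationarity give
\[
I(X_{-1},X_0;M_0)\le I(X_{-1},X_0;M_{-1})+\cI=I(X_{-1};M_{-1})+\cI=I(X_0;M_0)+\cI.
\]
This is the first claim. For $1\le t\le m$, the pair $(M_{t-1},M_t)$ is independent of $X_m$ given $X_t$. Hence
\[
I(X_m;M_t)-I(X_m;M_{t-1})\le I(X_m;M_t\mid M_{t-1})\le I(X_t;M_t\mid M_{t-1})\le\cI.
\]
Sum over $t$ and use $I(X_m;M_m)=I(X_0;M_0)$.
\end{proof}

Let $v_i=\Pr(X_0=i\mid M_0)/\mu_i$ and $u_i=\sqrt{v_i}$. Since $\E v_i=1$, we have $\E(u_i+u_j)^2\le4$.

\begin{lemma}\label{lem:energy}
$\E\sum_{i,j}s_{ij}(u_i-u_j)^2\le2\kappa\cI$.
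\end{lemma}
\begin{proof}
For a probability vector $\nu$, let $\operatorname{Ent}_\nu v=\nu(v\log v)-\nu(v)\log\nu(v)$. The inequality $x\log x-x+1\ge(\sqrt x-1)^2$ and homogeneity give $\operatorname{Ent}_\nu v\ge\operatorname{Var}_\nu\sqrt v$. Let $Q=(P^*)^m$, with rows $Q_j$. Since $\mu Q=\mu$, we obtain Miclo's inequality~\cite{miclo}:
\[
\operatorname{Ent}_\mu v-\operatorname{Ent}_\mu(Qv)=\sum_j\mu_j\operatorname{Ent}_{Q_j}v\ge\sum_j\mu_j\operatorname{Var}_{Q_j}u=\|u\|_\mu^2-\|Qu\|_\mu^2.
\]
The law of $X_m$ given $M_0$ has density $Qv$ with respect to $\mu$. So the left side has mean $I(X_0;M_0)-I(X_m;M_0)\le m\cI$. By~\eqref{eq:kappa}, $\E\,\cE(u)\le\kappa\cI$.
\end{proof}

Given $X_0$, draw $X^*$ from row $X_0$ of $P^*$, independently of everything else. Put $A_*=\E[f_{X^*}-f_{X_0}]$. Then~\eqref{eq:Gd} becomes
\begin{equation}\label{eq:three}
G_d=\beta(A_*-A_-)+(\tau_2-\beta)\frac{A_++A_*}2+(\tau_2+\beta)\frac{A_+-A_*}2.
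\end{equation}
We bound the three terms in turn.

\emph{First term.} For $x\ge0$ we have~\cite{kemperman}
\[
2(x+2)(x\log x-x+1)\ge3(x-1)^2.
\]
Indeed, the difference and its derivative vanish at $1$, and its second derivative is $4(\log x+1/x-1)\ge0$. Taking $x=dU/dV$ and applying Cauchy--Schwarz gives
\[
|\E_UF-\E_VF|^2\le\tfrac23\KL(U\|V)\big(\E_UF^2+2\E_VF^2\big).
\]
Let $U$ and $V$ be the laws of $(M_0,X_0,X_{-1})$ and $(M_0,X_0,X^*)$, and let $F(M_0,i,j)=f_j-f_i$. Then $\KL(U\|V)=I(X_{-1};M_0\mid X_0)\le\cI$, and both second moments are at most $\sigma^2$. Thus $|A_*-A_-|\le\sigma\sqrt{2\cI}$.

\emph{Second term.} Both $X_1$ and $X^*$ are independent of $M_0$ given $X_0$. Using this and then the symmetry of $s$,
\[
\frac{A_++A_*}2=\E\sum_{i,j}s_{ij}v_i(f_j-f_i)=\frac12\E\sum_{i,j}s_{ij}(u_i-u_j)(u_i+u_j)(f_j-f_i).
\]
By Cauchy--Schwarz and Lemma~\ref{lem:energy}, its absolute value is at most $\frac12\sqrt{2\kappa\cI}\sqrt{4\sigma^2}=\sigma\sqrt{2\kappa\cI}$.

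\emph{Third term.} Every row and column of $(a_{ij})$ sums to zero. So for any state $o$,
\[
\frac{A_+-A_*}2=\E\sum_{i,j}a_{ij}v_i(f_j-f_i)=\E\sum_{i,j}a_{ij}(u_i-u_j)(u_i+u_j)(f_j-f_o).
\]
Cauchy--Schwarz with weights $s_{ij}$ and the best $o$ bounds its absolute value by $\sqrt{2\kappa\cI}\sqrt{4\Gamma}$. Substituting the three bounds into~\eqref{eq:three} proves~\eqref{eq:flow}.

\subsection{Part (c)}
Put $n=KN$. If $\eps=0$, all concepts coincide, so assume $0<n\eps\le1$. In this subsection $W$ denotes either $\w_{-1}$ or $\w_0$, and $f_x=L_x(W)$. By stationarity, $\E[f_{X_0}-f_{X_{-1}}]$ equals $A_+$ in the first case and $-A_-$ in the second. It therefore suffices to prove
\begin{equation}\label{eq:goal}
|\E[f_{X_0}-f_{X_{-1}}]|\le500\,r\sqrt\kappa\,n^{1/4}\eps^{3/4}.
\end{equation}

Let $\nu=\sum_x\pi_x$ and $\phi_x=\sqrt{d\pi_x/d\nu}$. Norms and inner products are now those of $L^2(\nu)$. The Hellinger distance $h_{xy}=\|\phi_x-\phi_y\|$ satisfies $h_{xy}^2\le\min\{2,\KL(\pi_x\|\pi_y)\}$. Define
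\[
\xi=\phi_{X_0}-\phi_{X_{-1}},\qquad\xi_k=\E[\xi\mid\cF_{-k}]\quad(k\ge0).
\]
The next lemma is the only place where reversibility is needed, apart from the bound $\kappa\ge1/2$. Its first claim is Ball's inequality~\cite{ball}.

\begin{lemma}\label{lem:spectral}
For $k\ge1$, we have $\E\,h_{X_0X_k}^2\le k\eps$ and $\E\|\xi_k\|^2\le\kappa\eps/(2k)$.
\end{lemma}
\begin{proof}
Expand $\phi_x=\sum_le_l(x)c_l$, where $c_l\in L^2(\nu)$ and the $e_l$ form a $\mu$-orthonormal eigenbasis of $P$ with eigenvalues $\lambda_l\in(-1,1]$. Then
\[
\E\,h_{X_0X_k}^2=2\sum_l(1-\lambda_l^k)\|c_l\|^2.
\]
For $k=1$ this is at most $\eps$. The first claim follows from $1-\lambda^k\le k(1-\lambda)$. Next, $\xi_k=(P^k\phi-P^{k-1}\phi)_{X_{-k}}$, so
\[
\E\|\xi_k\|^2=\sum_l\lambda_l^{2k-2}(1-\lambda_l)^2\|c_l\|^2.
\]
For $|\lambda|<1$ we have $k\lambda^{2k-2}\le\sum_{j<k}\lambda^{2j}\le1/(1-\lambda^2)$. Each summand is therefore at most $\kappa(1-\lambda_l)\|c_l\|^2/k$.
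\end{proof}

The main step shows that no algorithm can correlate strongly with $\xi$.

\begin{lemma}\label{lem:dyadic}
Let $k\in\{1,2,4,\dots\}$. Let $\eta$ be an $L^2(\nu)$-valued function of $W$ and $(X_t)_{t\le-k}$ whose norm is at most $4r$ for all values of its arguments. Then
\[
|\E\langle\eta,\xi\rangle|\le40\,r\eps\sqrt{\kappa nk}+\sqrt{\frac{\kappa\eps}{2k}\,\E\|\eta\|^2}.
\]
\end{lemma}
\begin{proof}
For $j\in\{1,2,4,\dots,k\}$ put $\zeta_j=\xi_{\lfloor j/2\rfloor}-\xi_j$, so that $\xi=\sum_j\zeta_j+\xi_k$. Each $\zeta_j$ is a function of the concept path, and $\E[\zeta_j\mid\cF_{-j}]=0$. Moreover,
\[
\E\|\zeta_j\|^2\le\E\|\xi_{\lfloor j/2\rfloor}\|^2\le2\kappa\eps/j.
\]
For $j\ge2$ this is Lemma~\ref{lem:spectral}. For $j=1$ it follows from $\E\|\xi\|^2\le\eps$ and $\kappa\ge1/2$.

Fix $j$, and let $U$ be the law of the system up to slot $0$. Define a second law $V$ as follows. Keep the history up to slot $-j$ and the whole concept path. Draw all samples in $Y_{-j+1},\dots,Y_0$ independently from the frozen concept $\pi_{X_{-j}}$, and run the same algorithm on them. Under $V$, the vectors $\eta$ and $\zeta_j$ are independent given $\cF_{-j}$. Hence $\E_V\langle\eta,\zeta_j\rangle=0$.

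The two laws differ only in the conditional law of these $nj$ samples. Squared Hellinger distance is subadditive over products, so Lemma~\ref{lem:spectral} gives
\[
\int(\sqrt{dU}-\sqrt{dV})^2\le n\sum_{t=1}^j\E\,h_{X_{-j}X_{-j+t}}^2\le nj^2\eps.
\]
For any square-integrable $F$, Cauchy--Schwarz gives
\[
|\E_UF-\E_VF|\le\Big(\int(\sqrt{dU}-\sqrt{dV})^2\Big)^{1/2}\Big(\sqrt{\E_UF^2}+\sqrt{\E_VF^2}\Big).
\]
Take $F=\langle\eta,\zeta_j\rangle$. Since $\zeta_j$ has the same law under $U$ and $V$,
\[
|\E\langle\eta,\zeta_j\rangle|\le j\sqrt{n\eps}\cdot8r\sqrt{2\kappa\eps/j}=8\sqrt2\,r\eps\sqrt{\kappa nj}.
\]
The dyadic sum of $\sqrt j$ is at most $(2+\sqrt2)\sqrt k$, and $8\sqrt2(2+\sqrt2)<40$. The remaining term $\E\langle\eta,\xi_k\rangle$ is bounded by Cauchy--Schwarz and Lemma~\ref{lem:spectral}.
\end{proof}

We now write the change of risk in terms of $\xi$. Let $\ell=\ell(W,\cdot)$ and $g_x=(\ell-f_x)\phi_x$.

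\begin{lemma}\label{lem:loss}
For every value of $W$ and all $x,y$, we have $\|g_x\|\le2r$, $\|g_y-g_x\|\le19r\sqrt{h_{xy}}$, and
\begin{equation}\label{eq:linear}
\big|f_y-f_x-\langle g_x+g_y,\phi_y-\phi_x\rangle\big|\le\tfrac54r\,\KL(\pi_x\|\pi_y).
\end{equation}
\end{lemma}
\begin{proof}
Assumption~\ref{as:cgf} gives $\E_{\pi_x}\cosh((\ell-f_x)/r)\le e^{1/2}$. Hence $\E_{\pi_x}(\ell-f_x)^4\le24(e^{1/2}-1)r^4\le(2r)^4$, and in particular $\|g_x\|\le2r$.

Write $h=h_{xy}$. Since $\langle g_x,\phi_x\rangle=\langle g_y,\phi_y\rangle=0$ and $\langle\phi_x,\phi_y\rangle=1-h^2/2$,
\begin{equation}\label{eq:identity}
\langle g_x+g_y,\phi_y-\phi_x\rangle=\langle g_x,\phi_y\rangle-\langle g_y,\phi_x\rangle=(f_y-f_x)(1-h^2/2).
\end{equation}
The left side of~\eqref{eq:linear} thus equals $h^2|f_y-f_x|/2$. Taking $\lambda=1/r$ in~\eqref{eq:delta} gives $|f_y-f_x|\le r(\KL(\pi_x\|\pi_y)+1/2)$. Together with $h^2\le\min\{2,\KL(\pi_x\|\pi_y)\}$, this proves~\eqref{eq:linear}.

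If $h\ge1$, then $\|g_y-g_x\|\le4r\le19r\sqrt h$. If $h<1$, then~\eqref{eq:identity} gives $|f_y-f_x|\le8rh$. So $\ell-f_x$ has $L^4(\pi_y)$ norm at most $10r$. By Cauchy--Schwarz,
\[
\|(\ell-f_x)(\phi_y-\phi_x)\|^2\le h\,\|(\ell-f_x)^2(\phi_y-\phi_x)\|\le h\,(100r^2+4r^2).
\]
Finally, $g_y-g_x=(\ell-f_x)(\phi_y-\phi_x)-(f_y-f_x)\phi_y$, and $\sqrt{104}+8<19$.
\end{proof}

Let $T$ be the largest power of two with $T\le(n\eps)^{-1/2}$. By~\eqref{eq:linear}, $\E[f_{X_0}-f_{X_{-1}}]$ is within $\frac54r\eps$ of $\E\langle g_{X_0}+g_{X_{-1}},\xi\rangle$. With $k$ running over powers of two,
\[
g_{X_0}+g_{X_{-1}}=(g_{X_0}-g_{X_{-1}})+2\sum_{1\le k<T}(g_{X_{-k}}-g_{X_{-2k}})+2g_{X_{-T}}.
\]
By Lemma~\ref{lem:loss}, the first difference contributes at most $19r\,\E\|\xi\|^{3/2}\le19r\eps^{3/4}$. For $\eta=g_{X_{-k}}-g_{X_{-2k}}$, Lemmas~\ref{lem:spectral} and~\ref{lem:loss} give $\E\|\eta\|^2\le19^2r^2\sqrt{k\eps}$. Lemma~\ref{lem:dyadic} then yields
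\[
|\E\langle\eta,\xi\rangle|\le40r\eps\sqrt{\kappa nk}+14r\sqrt\kappa\,\eps^{3/4}k^{-1/4}.
\]
For $\eta=g_{X_{-T}}$ it yields $40r\eps\sqrt{\kappa nT}+r\sqrt{2\kappa\eps/T}$. The dyadic sums satisfy $\sum_{k\le T}\sqrt k\le3.42\sqrt T$ and $\sum_kk^{-1/4}\le6.3$. Altogether,
\[
|\E[f_{X_0}-f_{X_{-1}}]|\le\tfrac54r\eps+19r\eps^{3/4}+r\sqrt\kappa\Big(177\eps^{3/4}+274\,\eps\sqrt{nT}+2\sqrt{2\eps/T}\Big).
\]
By the choice of $T$, each of $\eps$, $\eps^{3/4}$, $\eps\sqrt{nT}$, and $\sqrt{\eps/(2T)}$ is at most $n^{1/4}\eps^{3/4}$. Since $1\le\sqrt{2\kappa}$, the total constant is at most $29+177+274+4<500$. This proves~\eqref{eq:goal} and the theorem.\hfill$\square$

\section{Proof of Corollary~\ref{cor:patterns}}\label{app:patterns}
Replace the state $M_t$ by $(M_t,Y_t)$. This changes neither $\Gb$ nor $B_s$. For any distribution $Q$, the new flow satisfies
\[
\cI=I(Y_0;X_{-1},X_0\mid M_{-1},Y_{-1})\le KN\,\E\,\KL(\pi_{X_0}\|Q).
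\]
All three patterns have uniform $\mu$. The choice $Q=\mathcal N(\frac{D+1}2\Delta,\Sigma)$ gives $\cI\le KNq(D^2-1)/24$.

By~\eqref{eq:delta}, $\delta_{ij}^2\le r^2q(i-j)^2$. The mean of $(i-j)^2$ is $D-1$ over the edges of the cycle and $(D^2-1)/6$ over all pairs. Hence $\sigma^2\le r^2q\sigma_0^2$. For each $j$, the sum $\sum_ia_{ij}^2/s_{ij}$ equals $(1-p)/D$, $(2p-1)^2/D$, and $0$ in the three cases. A central state $o$ has $D^{-1}\sum_j(j-o)^2\le(D^2+2)/12$. Hence $\Gamma\le r^2q\Gamma_0$.

The three matrices are circulant, so the formula in Lemma~\ref{lem:kappa} applies. At the frequency $\vartheta=2\pi l/D$, $1\le l<D$, the periodic pattern has $1-\operatorname{Re}\lambda=(1-p)(1-\cos\vartheta)$ and $1-|\lambda|^2=2p(1-p)(1-\cos\vartheta)$. The gradual pattern has $1-\operatorname{Re}\lambda=1-\cos\vartheta$ and $1-|\lambda|^2=4p(1-p)\sin^2\vartheta$. The random pattern has $\lambda=0$. These give the listed values of $\kappa$, and~\eqref{eq:flow} completes the proof.\hfill$\square$

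\section{Proof of Proposition~\ref{prop:cycle}}\label{app:cycle}
Identify $\mathbb R^2$ with $\mathbb C$. Put $\vartheta=\pi/D$, $\varphi(x)=e^{2\mathrm i\vartheta x}$, and $\theta=\sqrt\eps/\sin\vartheta$. Let $\pi_x$ be Gaussian with mean $\theta\varphi(x)$ and identity covariance. The drift rate is $\theta^2\sin^2\vartheta=\eps$. Also $P\varphi=\lambda\varphi$, with $\lambda=e^{\mathrm i\vartheta}\cos\vartheta$ and $\lambda-1=\mathrm ie^{\mathrm i\vartheta}\sin\vartheta$. For $|\w|=1$ let $\ell(\w,z)=-r\operatorname{Re}(\overline\w z)$, which is $r$-sub-Gaussian.

Let $\hat X_t$ index the mean nearest to the first sample of $Y_t$. The state is $M_t=\w_t$. With probability $1/D$ the algorithm resets to $\w_t=-\mathrm i\varphi(\hat X_t)$. Otherwise it sets $\w_t=e^{\mathrm i\vartheta}\w_{t-1}$. Running this rule from the most recent reset defines a stationary process.

Given $\w_{-1}$ and the reset coin, the conditional entropy of $\w_0$ is at most $(\log D)/D$. The coin is independent of $(\w_{-1},X_{-1},X_0)$, so $\cI\le(\log D)/D$. A current sample $Z$ is independent of the coin and $\w_{-1}$ given $(X_{-1},X_0)$, so also $\E I_Z\le(\log D)/D$. Hence $B_s\to0$.

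Let $\rho=\E[\overline{\varphi(\hat X_0)}\varphi(X_0)]$. As $D\to\infty$ we have $\theta\to\infty$, so the angular error of the estimate tends to zero in probability and $\rho\to1$. By stationarity, $c=\E[\overline{\w_0}\varphi(X_0)]$ satisfies
\[
c=\mathrm i\rho/D+(1-1/D)\,c\cos\vartheta.
\]
Since $\cos\vartheta=1-O(D^{-2})$, we get $c\to\mathrm i$. Therefore
\[
A_+=-r\theta\operatorname{Re}[(\lambda-1)c]=-r\sqrt\eps\operatorname{Re}[\mathrm ie^{\mathrm i\vartheta}c]\to r\sqrt\eps.
\]
The claim follows from $|\Gb-\tau_2A_+|\le B_s$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The upper bound is Corollary~\ref{cor:rev} with $\kappa\le1$. For the lower bound put $d=\lceil2/\gamma\rceil$, so that $2\le d\le3/\gamma$.

\emph{The drift.} Take $d$ independent uniform signs, and in each slot resample one of them, chosen uniformly. Let $X_t$ be the number of positive signs. This is the lazy Ehrenfest chain, which is reversible with eigenvalues $1-l/d$ for $0\le l\le d$. The function $\varphi(x)=(2x-d)/\sqrt d$ satisfies
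\[
P\varphi=\lambda\varphi\ \text{ with }\lambda=1-1/d\ge\tfrac12,\qquad\E\varphi(X_0)^2=1,\qquad\E\varphi(X_0)^4\le3.
\]
Let $\theta=\sqrt{d\eps}$ and $\pi_x=\mathcal N(\theta\varphi(x),1)$. In each slot the mean moves by $2\sqrt\eps$ with probability $1/2$, so the drift rate is $\eps$.

Let $\ell(\w,z)=-r\w z$ for $\w\in[-1,1]$. This loss is $r$-sub-Gaussian, and $\delta_{xy}=r\theta|\varphi(x)-\varphi(y)|$. Thus $\E\,\delta_{X_0X_1}=r\sqrt\eps$. With probability $1/2$ exactly one of two consecutive steps moves, so $\E\,\delta_{X_{-1}X_1}\ge r\sqrt\eps$. Hence $B_0\ge(\tau_1\beta+\tau_2)r\sqrt\eps$. Since $\tau_1\beta+\tau_2\ge\max\{\beta,\tau_2\}$, this proves~\eqref{eq:sep}.

\emph{The algorithm.} Divide the mean of $Y_t$ by $\theta\sqrt d$. The result is $\varphi(X_t)/\sqrt d$ plus Gaussian noise of variance $1/(KN\eps d^2)\le1/(\gamma d)^2<1$. The server adds independent Gaussian noise to obtain
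\[
O_t=\varphi(X_t)/\sqrt d+n_t,
\]
where the $n_t$ are independent standard Gaussians, independent of the chain. Set
\[
H_t=\frac1{\sqrt d}\sum_{l=0}^{d-1}O_{t-l},\qquad M_t=(O_{t-d-1},\dots,O_t),\qquad\w_t=\sin(H_{t-2}/4).
\]
The only new entry of $M_0$ is $O_0$. Comparing its conditional law with $\mathcal N(0,1)$ gives $\cI\le1/(2d)\le J$. The model $\w_0$ is $\cF_{-2}$-measurable, so it is independent of $(Y_{-1},Y_0)$ given $(X_{-1},X_0)$. Hence $B_s=0$ and $\Gb=G_d$.

\emph{The error.} The variable $H_0$ is the average of $\varphi(X_0),\dots,\varphi(X_{1-d})$ plus an independent standard Gaussian. Therefore
\[
\E[H_0\varphi(X_0)]=\frac1d\sum_{l=0}^{d-1}\lambda^l=1-\lambda^d\ge\frac12,\qquad(\E H_0^4)^{1/4}\le2\cdot3^{1/4}.
\]
H\"older's inequality gives $\E|H_0^3\varphi(X_0)|\le24$. Since $|\sin y-y|\le|y|^3/6$,
\[
c\triangleq\E[\w_0\varphi(X_{-2})]\ge\frac18-\frac{24}{6\cdot64}=\frac1{16}.
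\]
By the Markov property, $\E L_{X_t}(\w_0)=-r\theta c\lambda^{t+2}$ for $t\ge-2$. Substituting into~\eqref{eq:Gd},
\[
\Gb=r\theta c(1-\lambda)(\tau_2\lambda^2+\beta\lambda)\ge\frac{(\tau_2+\beta)r}{64}\sqrt{\frac\eps d}\ge\frac{(\tau_2+\beta)r}{64\sqrt3}\sqrt{\eps\gamma}.
\]
Since $64\sqrt3<111$, this proves~\eqref{eq:minimax}.\hfill$\square$

\end{document}
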